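# The Error Exponent of the Degraded Broadcast Channel Is Uncomputable, Even with List Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best error exponent of a two-receiver, physically degraded broadcast channel with a degraded message set. For a single user, the sphere-packing exponent gives the reliability function above the critical rate. It gives it at every positive rate if the decoder may output a list of subexponential size.

We prove that this result has no computable counterpart for the broadcast channel. Let the input be two rates and a channel with finite alphabets of arbitrary size, rational transition probabilities and strictly positive marginal channels. No algorithm can return a number that lies, up to a fixed additive constant, between the reliability function and its list-decoding version. Hence every computable lower bound, and every computable sequence of upper bounds, is arbitrarily loose on some channel.

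The proof encodes the halting problem in a finite tiling problem. A tiling yields a superposition code whose clouds have unusually small fluctuations of information density. Conversely, we extract an approximate tiling from any list code that performs almost as well.

## 1 Introduction

The broadcast channel (BC) of Cover [1] has one transmitter and several receivers. We treat two receivers and a degraded channel. A common message must reach both users, and a private message must reach the strong user. The capacity region has a single-letter description [2], [3], [4]. It is achieved by superposition coding, in which the common message selects a cloud and the private message selects a codeword in that cloud.

Error exponents for this model go back to Gallager [3] and to Körner and Sgarro [5], who also gave upper bounds. Kaspi and Merhav [6] analyzed superposition codes under optimal decoding. Averbuch and Merhav [7] found the exact exponents of the fixed-composition ensemble, and expurgated bounds followed in [8]. Exponent regions for the Gaussian BC were studied in [9]. Behind this work is the single-user theory [10]. There, random coding meets the sphere-packing bound at high rates, and list decoding closes the gap at low rates. It is natural to seek a similar formula for the degraded BC.

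In this work, we show that no such formula can be evaluated by an algorithm for all degraded BCs. Our lower bound uses ordinary decoding and our upper bound allows lists. The obstruction is therefore separate from the low-rate problems of single-user theory, which disappear under list decoding.

The closest earlier result is due to Boche and Deppe [11]. They show that the single-user reliability function is not Turing computable when the transition probabilities are computable reals. Their analysis concerns the rates at which exponents become infinite. Our channels are given exactly and have positive marginals. Undecidability or uncomputability is also known for network coding [12], Gaussian networks [13] and quantum capacity [14]. Those results concern capacities, whereas the capacity region of our model is computable.

The mechanism is as follows. The exponent depends on the variance of the information density, as well as on its mean. Correlating the coordinates of a cloud can reduce this variance at almost no cost in the mean. We design a channel for which the full reduction requires the coordinates to be linked as the vertices of a complex with prescribed local shapes. The existence of such a complex is undecidable, by the work of Bowen, Chapman, Lubotzky and Vidick on the Aldous–Lyons conjecture [15], [16].

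We also use the Majority Is Stablest theorem [17], Haroutunian's change of measure [18], and differentiation along a family of channels as in the area theorem [19]. The argument in Section 6.2 is a dictatorship test, in the spirit of [20].

Section 2 fixes the setting and quotes two known theorems. Section 3 states the results, and Section 4 builds the channel. The lower and upper bounds are derived in Sections 5 and 6. Three auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

Logarithms are natural. For an input law $p$ and a channel $A$, we write $pA$ for the output law and $I(p,A)$ for the mutual information.

A degraded BC is a memoryless cascade $P_1(y|x)P_2(z|y)$ on finite alphabets. Let $P_3(z|x)$ be the overall channel to the weak user. An *instance* is such a channel, with rational entries and with $P_1,P_3$ strictly positive, together with positive integer rates $(R_y,R_{yz})$ in nats.

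A code of length $n$ carries independent uniform messages $\Omega_{yz}$ and $\Omega_y$, taking at least $e^{nR_{yz}}$ and $e^{nR_y}$ values. The strong user decodes both and the weak user decodes $\Omega_{yz}$. Let $P_E$ be the larger of the two average error probabilities.

- The *reliability function* $E$ is the supremum of $\liminf -\frac1n\log P_E$ over sequences of codes.
- The *list reliability function* $E_{\rm L}$ is the supremum of $\limsup -\frac1n\log P_E$ when both decoders may output lists of size $e^{o(n)}$.

Clearly $E\le E_{\rm L}$. In the terminology of [6], $E$ is the point where the boundary of the optimal exponent region crosses the diagonal $E_y=E_z$.

Let $s$ be uniform on $\mathbb Z_3^m$. A function $F(s)$ has the orthogonal Efron–Stein decomposition $F=\sum_\sigma F_\sigma$, indexed by sets of coordinates. Put $\partial_iF=F-\mathbf E_{s_i}F=\sum_{\sigma\ni i}F_\sigma$. Let $s^t$ be obtained by redrawing each coordinate with probability $t$. Then

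$$\mathbf E\,(F(s)-F(s^t))^2=2\sum_\sigma\big(1-(1-t)^{|\sigma|}\big)\|F_\sigma\|^2. \tag{1}$$

A *$j$-line* consists of three points that differ only in coordinate $j$. For a discrete function $g$, let ${\rm Inf}_j(g)$ be the fraction of $j$-lines on which $g$ is not constant. Let ${\rm NS}_t(g)=\Pr\{g(s)\ne g(s^t)\}$.

*Fact 1* ([15, Theorems 7.3 and 7.4], [16]): From a Turing machine $\mathfrak M$ one can compute a finitely generated free group, a radius $r\ge1$, and a family $\mathcal D$ of subsets of the ball $B_r$ in this group, with the following properties. Call a point $v$ of an action *accepted* if $\{w\in B_r:wv=v\}\in\mathcal D$.

- If $\mathfrak M$ halts, then some nonempty finite action has all its points accepted.
- Otherwise, there is $\epsilon_1>0$ such that in every finite action, a fraction at least $\epsilon_1$ of the points is not accepted.

Here we have merged the challenges of the subgroup test of [15] into one.

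*Fact 2* (consequence of [17, Theorem 4.4]): For all $\eta,\beta>0$ there are $t\in(0,\frac12]$ and $\delta>0$, independent of $m$, with the following property. If $F:\mathbb Z_3^m\to\{0,1\}$ has $\eta\le\mathbf EF\le1-\eta$ and ${\rm NS}_t(F)\le\beta t$, then ${\rm Inf}_j(F)\ge\delta$ for some $j$.

Indeed, by that theorem, sufficiently small influences force ${\rm NS}_t(F)\ge c_\eta\sqrt t$, and this exceeds $\beta t$ for small $t$.

## 3 Main Results

*Theorem 1:* Fix $c>0$. No algorithm can, for every instance, enumerate rational numbers that are all at least $E$ and of which at least one is at most $E_{\rm L}+c$. In particular, no algorithm returns, for every instance, a number in $[E-c,\,E_{\rm L}+c]$.

For one user with a positive channel, the sphere-packing exponent would perform both tasks. Theorem 1 is a consequence of the following reduction.

*Theorem 2:* Given a Turing machine $\mathfrak M$, one can enumerate pairs, each consisting of an instance and a rational threshold $E_{\rm th}$, such that:

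1. If $\mathfrak M$ halts, then $E\ge E_{\rm th}$ for every pair.
2. If $\mathfrak M$ does not halt, then for every $c>0$ some pair has $E_{\rm L}<E_{\rm th}-c$.

To deduce Theorem 1, run the supposed algorithm on all these instances in parallel. Stop when it prints a number below the corresponding threshold. This happens exactly when $\mathfrak M$ does not halt. But the set of non-halting machines is not recursively enumerable. The second sentence of Theorem 1 follows by adding $c$ to the returned number and applying the first with $2c$.

We add three comments.

**1.** Every computable lower bound on $E$ has an unbounded gap to $E$. This applies to the superposition exponents of [3], [5], [6], [7]. It still applies if they are evaluated on blocks of letters, as long as the block size and the auxiliary alphabet size are bounded by computable functions of the instance.

**2.** The theorems also hold when the strong user needs only its private message. That user can simulate the weak user's output and decode $\Omega_{yz}$ from it, so $E$ and $E_{\rm L}$ are unchanged.

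**3.** The alphabets in our instances are unbounded. We make no claim about a fixed channel, such as the binary symmetric BC.

## 4 Construction of the Channel

### 4.1 Tiles

A *complex* is a finite graph with colored vertices and a set of distinguished triangles. A *tile* $\ell=(\phi,\mathcal N,\mathcal F)$ consists of a color $\phi$, a set $\mathcal N$ of other colors, and a set $\mathcal F$ of two-element subsets of $\mathcal N$. A vertex *fits* $\ell$ if:

- it has color $\phi$;
- it has exactly one neighbor of each color in $\mathcal N$, and no other neighbors;
- two neighbors form a distinguished triangle with it exactly when their pair of colors is in $\mathcal F$.

*Lemma 1:* From $\mathfrak M$ one can compute a finite set $\mathcal T$ of tiles with the following properties, where $d$ is the largest $|\mathcal N|$. If $\mathfrak M$ halts, then in some nonempty complex every vertex fits a tile. Otherwise, there is $\epsilon_0\in(0,1]$ such that in every complex of maximum degree at most $d$, a fraction at least $\epsilon_0$ of the vertices fits no tile.

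The proof is in Appendix A.1. We assume $\mathcal T\neq\emptyset$. Otherwise $\mathfrak M$ is known not to halt, and Theorem 2 is trivial.

### 4.2 Sites

An *edge index* is a triple $(\phi,\psi,c)$, where $\phi\ne\psi$ are colors and $c\in\mathbb Z_3$. A *triangle index* is a set of three colors. Each index $a$ will have its own prime $q_a$.

For $\ell=(\phi,\mathcal N,\mathcal F)$, let $J_\ell$ contain the indices $(\phi,\psi,c)$ and $(\psi,\phi,c)$ for $\psi\in\mathcal N$, $c\in\mathbb Z_3$. Let it also contain $\{\phi,\psi,\psi'\}$ for $\{\psi,\psi'\}\in\mathcal F$. A *site* of type $\ell$ holds a symbol of the group $\mathcal A_\ell=\prod_{a\in J_\ell}\mathbb Z_{q_a}$.

For a *selector* $s\in\mathbb Z_3$ and a *pattern* $g\in\mathbb Z_3^{\mathcal N}$, define two subsets of $J_\ell$.

- $S(s)$ contains $(\phi,\psi,s)$ and $(\psi,\phi,s+1)$ for all $\psi\in\mathcal N$. If $s=0$, it also contains all triangle indices of $J_\ell$.
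- $K(g)$ contains $(\psi,\phi,g_\psi)$ and $(\phi,\psi,g_\psi+1)$ for all $\psi\in\mathcal N$. It also contains those $\{\phi,\psi,\psi'\}\in J_\ell$ with $g_\psi=g_{\psi'}=0$.

The *main channel* draws $s$ uniformly and outputs $s$ and the coordinates in $S(s)$. The set $K(g)$ describes what a site will learn from neighbors whose selectors are $g$.

A law on $\mathcal A_\ell$ is *allowed, with pattern $g$*, if the coordinates in $K(g)$ are deterministic and the others are independent and uniform. Under such a law, the coordinates in $S(s)$ have entropy

$$f_\ell(s,g)=\sum_{a\in S(s)\setminus K(g)}\log q_a .$$

For any law $p$, let ${\rm dist}_\ell(p)$ be its $\ell_1$-distance from the set of allowed laws. Let $\nu_\ell(p)$ be the variance, over $s$, of the entropy under $p$ of the coordinates in $S(s)$. For allowed laws we also write $\nu_\ell(g)$. Let $H_\ell$ be the average entropy of an allowed law with a uniform pattern.

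A *restriction* $\pi$ freezes some entries of $g$ and leaves the others independent and uniform. Regard $h=\partial_sf_\ell$ as a function of $s$ and the free entries, and set

$$\Gamma_\ell(\pi)=\sum_{\sigma\neq\emptyset}\Big(1-\frac1{|\sigma|}\Big)\|h_\sigma\|^2,\qquad\text{so that}\qquad \sum_{\sigma\ne\emptyset}\frac{\|h_\sigma\|^2}{|\sigma|}=\mathbf E\,\nu_\ell(g)-\Gamma_\ell(\pi). \tag{2}$$

Write $\Gamma_\ell$ for the value when nothing is frozen. We choose the primes so that

$$\Gamma_\ell(\pi)<\Gamma_\ell-1\quad\text{whenever $\pi$ freezes an entry.} \tag{3}$$

To do so, fix the triangle primes and give the edge indices the first primes after a large number $q$. By Bertrand's postulate, their logarithms are $\log q+O(1)$. Hence

$$f_\ell=\log q\sum_{\psi\in\mathcal N}\big(2-1\{s\ne g_\psi\}\big)+O(1).$$

Thus $\Gamma_\ell(\pi)$ is $\frac19\log^2q$ times the number of free entries, up to $O(\log q)$. A suitable $q$ can therefore be found by search.

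Put $\kappa=\max\{1,\max_\ell\log|\mathcal A_\ell|\}$. Unless stated otherwise, $C$ denotes constants that are computable from $d$ and $\kappa$.

### 4.3 Parameters and Tests

Take positive integers $L\le k$ and $b\ge\max\{k^2,b_0\}$, and an even $N>0$. Here $b_0$ is a sufficiently large constant computable from $d$ and $\kappa$. Set

$$\gamma=1/b,\qquad \mu=\gamma^2,\qquad \rho=L\gamma^2 .$$

For a rational function $\alpha:\mathcal A_\ell\to(0,1)$, consider the channel that outputs a uniform $z\in\mathcal A_\ell$ and a bit with mean $\alpha(x+z)$. A *test* is a rational mixture of such channels and of erasure, with the chosen component revealed. For every test $A$, the function $I(p,A)$ is invariant under translations of $p$.

We need tests $A_\ell,B_\ell$ and rationals $c_\ell$ such that, for all $p$,

$$\Big|I(p,A_\ell)-I(p,B_\ell)-c_\ell-\gamma\Big(\frac L2\nu_\ell(p)-k\,{\rm dist}_\ell(p)\Big)\Big|<\gamma. \tag{4}$$

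*Lemma 2:* For fixed $L$ and $k$, such tests and constants exist for all large $b$.

The proof is in Appendix A.2. Parameters and tests satisfying these conditions are called *admissible*. Condition (4) is a strict inequality between computable continuous functions on a simplex, so the admissible choices can be enumerated.

For $0\le\alpha\le6$ and $0\le\tau\le1$, the site channel $Q_{\alpha,\tau}$ draws a *mode*, applies it, and reveals it to the receiver:

| Mode | main | $A_\ell$ | $B_\ell$ | identity | erasure |
|---|---|---|---|---|---|
| Probability | $1-7\gamma$ | $\tau\gamma$ | $(1-\tau)\gamma$ | $\alpha\gamma$ | $(6-\alpha)\gamma$ |

Let $W=Q_{3,0}$, and let $V_\theta=Q_{3+3\theta,1}$ for $\theta\in\{-1,0,1\}$. Let $\chi_\ell$ be the capacity of $W$ on a site of type $\ell$. By concavity and invariance, the uniform law attains it. Define

$$\Delta_{\ell,\theta}=\gamma c_\ell+3\theta\gamma H_\ell+\frac\rho2\Gamma_\ell .$$

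Since $b\ge b_0$, we have $b/2\le b-\chi_\ell-\Delta_{\ell,\theta}\le2b$.

### 4.4 The Broadcast Channel

For a computable $t>0$, let $\langle t\rangle$ be an integer, found by search, with $t<\log\langle t\rangle<t+1$. An input letter consists of a tile $\ell$, $N$ sites of type $\ell$, and five further symbols $u,v_{-1},v_0,v_1,w$. Their alphabets have sizes

$$|\mathcal U|=\langle Nb^4\rangle,\qquad|\mathcal V_{\ell,\theta}|=\langle N(b-\chi_\ell-\Delta_{\ell,\theta})\rangle,\qquad|\mathcal W|=\langle Nb\rangle.$$

Put $\delta_s=1/(6\langle\mu Nb\rangle)$, $\delta_w=1/\langle\rho Nb\rangle$ and $\delta_u=1/\langle\mu Nb^4\rangle$.

The channel $P_1$ draws a state and includes it in its output. Each $\theta\in\{-1,0,1\}$ has probability $\delta_s$, and the remaining probability goes to a state $*$.

- In state $*$, the output is the entire letter.
- In state $\theta$, the output is $\ell$, $u$, $v_\theta$, the sites passed independently through $V_\theta$, and $w$. The symbol $w$ is erased with probability $\delta_w$.

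Finally, with probability $1/|\mathcal U|$, the output is replaced by a uniform symbol of the output alphabet. We then say that the letter is *corrupted*. The receivers are not told of this.

The channel $P_2$ forwards $u$, erasing it with probability $\delta_u$. If its input shows the state $*$, it also outputs $\ell$ and the sites passed independently through $W$. We keep only reachable output symbols. Because of corruption, $P_1$ and $P_3$ are strictly positive.

The rates and the nominal exponent are

$$E_0=\frac{\rho Nb}2+\mu Nb,\qquad R_y=\frac{3Nb}2,\qquad R_{yz}=Nb^4-\frac{E_0}\mu .$$

Both rates are positive integers, so every admissible choice defines an instance.

The parts of this construction have separate roles. The tests reward allowed posteriors. The states $\pm1$ force the posteriors to be stable under small changes in the observations. The erasures of $w$ and $u$ fix the slopes at which exponent is traded for rate, namely $\rho$ and $\mu$.

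## 5 Derivation of the Lower Bound

*Proposition 1:* There is a computable integer $C_1=C_1(d,\kappa)$ such that, if $\mathfrak M$ halts, every admissible instance satisfies

$$E\ge E_{\rm th}:=E_0-C_1(\mu N\gamma^2+1).$$

We use the following estimate, proved in Appendix A.3.

*Lemma 3:* Let $\omega_1,\ldots,\omega_m$ be independent variables attached to the vertices of a graph of maximum degree $d$. Let $\Lambda=\sum_i\Lambda_i$, where $|\Lambda_i|\le a$ and $\Lambda_i$ depends only on the variables at $i$ and its neighbors. If $0<\rho a\le\frac12$, then

$$\log\mathbf Ee^{-\rho\Lambda}\le-\rho\,\mathbf E\Lambda+\frac{\rho^2}2{\rm Var}\,\Lambda+C(\rho a)^3m .$$

### 5.1 The Metrics and the Code

Take a complex on $\{1,\ldots,m\}$ in which vertex $i$ fits $\ell_i$. Define a subgroup $\mathcal C\subset\prod_i\mathcal A_{\ell_i}$ by two conditions. Adjacent sites agree on their six common edge coordinates. On each distinguished triangle, the three coordinates with its index sum to zero. Let the center $\bar X$ be uniform on $\prod_i\mathcal A_{\ell_i}$, and let $X$ be uniform on $\bar X+\mathcal C$.

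Pass each site through a site channel, and let $Q_i$ and $o_i$ be its mode and output. Call a site *isolated* if it is not in main mode but all its neighbors are. No two isolated sites share an edge or a triangle. Given $\bar X$ and the main outputs, their symbols are therefore independent. The law $p_i$ of each is allowed, and its pattern is the vector of its neighbors' selectors.

Let $\bar p_i$ be the uniform law, and let $\mathcal G$ be the set of words that agree with the main outputs. Define

$$\mathsf q_y(x)=\frac{1\{x\in\mathcal G\}}{\Pr(\mathcal G|\bar x)}\prod_{i\ \rm isolated}\Big[\gamma+(1-\gamma)\frac{Q_i(o_i|x_i)}{(p_iQ_i)(o_i)}\Big],$$

$$\mathsf q_z(\bar x)=\frac{\Pr(\mathcal G|\bar x)}{\Pr(\mathcal G)}\prod_{i\ \rm isolated}\Big[\gamma+(1-\gamma)\frac{(p_iQ_i)(o_i)}{(\bar p_iQ_i)(o_i)}\Big].$$

A metric is set to zero when it is undefined. By the independence just noted, for every output, $\mathsf q_y$ has mean at most one over a random word of the cloud. Likewise, $\mathsf q_z$ has mean at most one over a random center.

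Let $\Lambda_y$ be $\log\mathsf q_y(X)$ when site $i$ passes through $V_{\theta_i}$, for arbitrary fixed $\theta_i$. Let $\Lambda_z$ be $\log\mathsf q_z(\bar X)$ when the sites pass through $W$.

Both are sums as in Lemma 3, with $a=C\log b$. To see this, assign the variables of each edge and triangle to one of its vertices. The term $-\log\Pr(\mathcal G|\bar X)$ is a sum over the shared coordinates of these edges and triangles. Each contributes $\log q_a$ times the number of main outputs that reveal it, capped at one for an edge and two for a triangle. In particular, erasing one site changes either sum by at most $C\log b\le b$.

The first factors of the two metrics multiply to $1/\Pr(\mathcal G)$. Also $\log(\gamma+(1-\gamma)r)\ge(1-\gamma)\log r$, and a non-main site is isolated with probability at least $1-C\gamma$. Hence, with $p_i$ allowed and of uniform pattern,

$$\begin{aligned}\mathbf E\Lambda_y+\mathbf E\Lambda_z&\ge\sum_i\Big(\chi_{\ell_i}+\gamma\,\mathbf E[I(p_i,A_{\ell_i})-I(p_i,B_{\ell_i})]+3\theta_i\gamma H_{\ell_i}\Big)-C\gamma^2m\\&\ge\sum_i\Big(\chi_{\ell_i}+\gamma c_{\ell_i}+3\theta_i\gamma H_{\ell_i}+\frac\rho2\mathbf E\nu_{\ell_i}(g)\Big)-C\gamma^2m .\end{aligned}$$

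The second step is (4). The same inequality for the logarithm shows that $I_z:=\mathbf E\Lambda_z/m\ge0$, and clearly $I_z\le C$.

If all sites were in main mode, $\Lambda_y$ would be a function $F^0$ of the selectors, with $\partial_iF^0=\partial_if_{\ell_i}(s_i,(s_j)_{j\sim i})$. By (2),

$${\rm Var}\,F^0=\sum_i\sum_{\sigma\ni i}\frac{\|F^0_\sigma\|^2}{|\sigma|}=\sum_i\big(\mathbf E\nu_{\ell_i}(g)-\Gamma_{\ell_i}\big).$$

Each local term differs from its all-main version with probability at most $C\gamma$. Hence ${\rm Var}\,\Lambda_y\le{\rm Var}\,F^0+C\gamma m\log^2b$, and similarly ${\rm Var}\,\Lambda_z\le Cm$. Since $L\le\sqrt b$, Lemma 3 gives, for a suitable constant $C_0$,

$$\log\mathbf Ee^{-\rho\Lambda_y}\le-\rho\Big[\sum_i(\chi_{\ell_i}+\Delta_{\ell_i,\theta_i})-m(I_z+C_0\gamma^2)\Big], \tag{5}$$

$$\log\mathbf Ee^{-\mu\Lambda_z}\le-\mu m(I_z-C_0\gamma^2). \tag{6}$$

We now build the code. Let $m$ divide $n$; other lengths are handled by padding. The letters carry the tiles $\ell_1,\ldots,\ell_m$ periodically. In each period, the $j$-th sites of the $m$ letters form one copy of the complex, for $j=1,\ldots,N$. Set

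$$R_c=R_{yz}+N(I_z+C_0\gamma^2),\qquad R_s=R_y-N(I_z+C_0\gamma^2)>0 .$$

Draw $e^{nR_c}$ cloud centers, each consisting of a uniform sequence $u^n$ and an independent $\bar X$ for every copy. Around each center draw $e^{nR_s}$ codewords, using independent words $X$ and uniform symbols $v_\theta,w$. The cloud index carries the common message and part of the private message.

Suppose a metric $\mathsf q$ has mean at most one over an independent competitor, for every output. Markov's inequality and the union bound then show that the error probability among $M$ candidates is at most $M^t\,\mathbf E\,\mathsf q^{-t}$, for $0<t\le1$, where $\mathsf q$ is evaluated at the true candidate.

Our metrics are products over the copies. They also contain a factor $|\mathcal U|\,1\{u\text{ agrees}\}$ for each observed $u$ that is used, and similar factors for $v_\theta$ and $w$. Each decoder averages its metric over the $2^n$ possible sets of corrupted letters, treating the letters in the set as erased. This multiplies the bound by at most $2^n$. We may therefore analyze it as if the corrupted letters were known.

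### 5.2 The Weak Decoder

This decoder uses $\mathsf q_z$ and $u$, with $t=\mu$. If nothing were missing, (6) would give

$$\mathbf E\,\mathsf q^{-\mu}\le\exp\{-n\mu N(b^4+I_z-C_0\gamma^2)\}.$$

Three events can occur in a letter, independently of the site outputs.

- A state other than $*$ costs a factor at most $e^{\mu Nb}$ and has probability at most $e^{-\mu Nb}$.
- An erasure of $u$ costs $|\mathcal U|^\mu$ and has probability $\delta_u\le e\,|\mathcal U|^{-\mu}$.
- Corruption costs at most the product of these two factors and has probability $1/|\mathcal U|$.

Together they multiply the bound by at most $C^n$. The exponent is thus at least

$$\mu\big[N(b^4+I_z-C_0\gamma^2)-R_c\big]-C=E_0-2C_0\mu N\gamma^2-C .$$

### 5.3 The Strong Decoder

This decoder first finds the cloud from $u^n$ alone, with $t=1$. The exponent of this step is at least $Nb^4-R_c-C\ge E_0-C$.

It then finds the codeword using $\mathsf q_y$, $v_\theta$ and $w$, with $t=\rho$. In state $*$ it simulates the site outputs of state $0$. For every sequence of states, with $*$ read as $0$, the bound (5) and the symbols $v_\theta$ contribute at most

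$$\exp\{-n\rho N(b-I_z-C_0\gamma^2)\}.$$

The remaining factors per letter are as follows. The symbol $w$ contributes at most $\delta_w+|\mathcal W|^{-\rho}\le2e^{-\rho Nb}$. The states other than $*$ have total probability at most $e^{-\mu Nb}$. In state $*$, the additional symbols $v_{\pm1}$ contribute at most $e^{-\rho Nb}\le e^{-\mu Nb}$. Corruption costs at most $e^{C\rho Nb}$, which is absorbed by its probability. The exponent is thus at least

$$\rho\big[N(2b-I_z-C_0\gamma^2)-R_s\big]+\mu Nb-C=E_0-C .$$

Some code does at least as well as the ensemble average of the sum of the three error probabilities. This proves Proposition 1.

## 6 Derivation of the Upper Bound

Assume that $\mathfrak M$ does not halt, and put $\zeta=\epsilon_0/4$.

Consider any finite-valued pair $(T,X)$, where $X$ consists of $m$ sites whose types $\ell_i$ are functions of $T$. Let $I_W=I(X;O|T)$, where $O$ is the output of $W$ on all sites.

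A *tilt of $V_\theta$* is a kernel $\tilde V(o|t,x)$ with the same support as the product channel $V_\theta^m$ and with $|\log(\tilde V/V_\theta^m)|\le2\rho\kappa m$. For its output $\tilde O$, write $\tilde I=I(X;\tilde O|T)$ and $\tilde D=\mathbf E\log(\tilde V/V_\theta^m)$.

*Proposition 2:* For every $L\ge16/\epsilon_0$ there is $k_0$ such that the following holds for all admissible choices with this $L$ and with $k\ge k_0$. For every $m$ and every $(T,X)$, some $\theta$ and some tilt of $V_\theta$ satisfy

$$\tilde I+\frac{\tilde D}\rho\le I_W+\mathbf E\sum_i\Delta_{\ell_i,\theta}-\zeta\rho m. \tag{7}$$

Suppose that this fails for some $L$. There is then a sequence of counterexamples with $k\to\infty$, and hence $\gamma\to0$. In Sections 6.1–6.3, $o(1)$ refers to this sequence and $C$ may also depend on $L$. The symbol $\mathbb E$ denotes an expectation that also averages over a uniform site $i$. We omit the subscript $\ell_i$ when it is clear.

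### 6.1 The Posteriors

Pass the sites through $Q_{\alpha,\tau}$, and let $I(\alpha,\tau)=I(X;O|T)/m$. Let $p_i^{\alpha,\tau}$ be the posterior of $X_i$ given $T$ and the outputs at all *other* sites. Put $\mathcal H(\alpha,\tau)=\mathbb EH(p_i^{\alpha,\tau})$.

By the chain rule, $I(X;O|T)$ depends on the channel $Q$ at site $i$ only through $\mathbf E\,I(p_i,Q)$. This term is linear in the mode probabilities. Therefore

$$\frac{\partial I}{\partial\alpha}=\gamma\mathcal H(\alpha,\tau),\qquad\frac{\partial I}{\partial\tau}=\gamma\,\mathbb E\big[I(p_i^{\alpha,\tau},A)-I(p_i^{\alpha,\tau},B)\big].$$

Integrating the second identity and using (4) gives

$$I(3,1)-I(3,0)-\mathbb E\Delta_{\ell_i,0}\le\gamma^2-\frac\rho2\mathbb E\Gamma_{\ell_i}+\int_0^1\mathbb E\Big[\frac\rho2\nu(p_i^{3,\tau})-k\gamma^2{\rm dist}(p_i^{3,\tau})\Big]d\tau. \tag{8}$$

Since (7) fails for the untilted channels,

$$I(3+3\theta,1)-I(3,0)-\mathbb E\Delta_{\ell_i,\theta}>-\rho\qquad(\theta=-1,0,1). \tag{9}$$

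Taking $\theta=0$ shows that $\int_0^1\mathbb E\,{\rm dist}(p_i^{3,\tau})\,d\tau\le C/k$.

The right side of (8) is at most $C\gamma^2$, and $\Delta_{\ell,1}+\Delta_{\ell,-1}=2\Delta_{\ell,0}$. Hence (9) for $\theta=\pm1$ gives

$$C\gamma^2\ge2I(3,1)-I(0,1)-I(6,1)=\gamma\int_0^3\big[\mathcal H(3-u,1)-\mathcal H(3+u,1)\big]du .$$

Replacing the identity mode by another mode, or any mode by erasure, can only increase $\mathcal H$. The integrand is thus nonnegative and nondecreasing, so

$$\mathcal H(1,1)-\mathcal H(5,1)\le C\gamma .$$

Now *mark* each main site independently with probability $t_0=\gamma/(1-7\gamma)$. Starting from $Q_{3,\tau}$, erase the test sites and the marked sites, and let $p_i^\downarrow$ be the resulting posterior. We couple the different values of $\tau$ so that they share $p_i^\downarrow$.

The reduced channel can simulate $Q_{1,1}$, and $Q_{5,1}$ can simulate $Q_{3,\tau}$. Consequently,

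$$\mathbb E\,D(p_i^{3,\tau}\|p_i^\downarrow)=\mathbb EH(p_i^\downarrow)-\mathcal H(3,\tau)\le C\gamma. \tag{10}$$

The same bound holds for any observation intermediate between the reduced one and the full one. Write $p_i=p_i^{3,1}$. By Pinsker's inequality and continuity,

$$\mathbb E\,{\rm dist}(p_i)=o(1),\qquad\int_0^1\mathbb E\,\nu(p_i^{3,\tau})\,d\tau=\mathbb E\,\nu(p_i)+o(1). \tag{11}$$

From now on, the channel is $V_0$. The *context* $\xi$ consists of $T$, $X$, the set of main sites, and the outputs at the other sites. Given $\xi$, the selectors $s$ of the main sites are independent and uniform. The posterior $p_i$ is a function of the selectors other than $s_i$.

For a main site $i$, define the following functions of $s$:

- $g_i$ is the pattern of an allowed law nearest to $p_i$;
- $f_i=f_{\ell_i}(s_i,g_i)$;
- $\varphi_i$ is minus the log-probability, under $p_i$, of the actual values of the coordinates in $S(s_i)$.

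Also define two numbers that depend only on $\xi$:

$$\epsilon_i=\|\varphi_i-f_i\|^2+\mathbf E_s{\rm dist}(p_i),\qquad\beta_i=t_0^{-1}\mathbf E_s\|p_i(s)-p_i(s^{t_0})\|_2^2 .$$

All five quantities are taken to be zero at non-main sites.

Redrawing the selectors at marked sites does not change $p_i^\downarrow$. So (10) gives $\mathbb E\beta_i\le C$.

We also have $\mathbb E\epsilon_i=o(1)$. Indeed, given $p_i$, the symbol $X_i$ lies outside the support of the nearest allowed law with probability at most ${\rm dist}(p_i)$. On that support, $|\varphi_i-f_i|\le C\,{\rm dist}(p_i)$ once the distance is small. Finally, $\varphi_i$ has a bounded fourth moment, being a surprisal on a bounded alphabet.

The expression in (1) is concave in $t$, and distinct allowed laws are a fixed distance apart. Therefore

$${\rm NS}_t(g_i)\le C(\beta_it+\epsilon_i)\qquad\text{for }t\ge t_0. \tag{12}$$

### 6.2 Recovering a Complex

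A property of $(\xi,i)$ holds *typically* if its probability tends to one. Choose $\bar\epsilon\to0$ with $\mathbb E\epsilon_i\le\bar\epsilon^2$. Call a main site *accurate* if $\epsilon_i\le\bar\epsilon$. Sites are typically accurate.

For fixed $\xi$, let $F(s)$ be minus the log-probability of all the values revealed at main sites, given $T$ and the non-main outputs. By the chain rule, $F-\varphi_i$ does not depend on $s_i$. Thus

$$\partial_iF=\partial_i\varphi_i. \tag{13}$$

**Step 1: Behavior on lines.** Let $i\ne j$ be accurate. By (13), $\partial_i\partial_jf_i$ and $\partial_i\partial_jf_j$ are $o(1)$ apart in norm. Both take values in a fixed finite set, so they are equal outside a set of probability $o(1)$.

Put $\mathsf r_{i,a}=1\{a\in S(s_i)\}$ and $\mathsf k_{i,a}=1\{a\in K(g_i)\}$. Both vanish if $a\notin J_{\ell_i}$. The logarithms of the primes are linearly independent over the rationals. So, outside a set of probability $o(1)$,

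$$(\partial_i\mathsf r_{i,a})(\partial_j\mathsf k_{i,a})=(\partial_j\mathsf r_{j,a})(\partial_i\mathsf k_{j,a})\qquad\text{for all }a. \tag{14}$$

Consider a $j$-line on which (14) holds at all three points, and let $a\in J_{\ell_i}$. The factors $\partial_i\mathsf r_{i,a}$ and $\partial_i\mathsf k_{j,a}$ are constant on the line, and the first is nonzero. Hence $\mathsf k_{i,a}$ is a function of $\mathsf r_{j,a}$ on this line.

Let $\ell_i$ have color $\phi$, and let $g=g_{i,\psi}$ be one entry of its pattern. The indicator $1\{g=c\}$ equals $\mathsf k_{i,a}$ for both $a=(\psi,\phi,c)$ and $a=(\phi,\psi,c+1)$. There are three cases.

- If $J_{\ell_j}$ does not contain these indices, then $g$ is constant on the line.
- If it does and $\ell_j$ has color $\phi$, then $1\{g=c\}$ is a function of $1\{s_j=c-1\}$, and also of $1\{s_j=c+1\}$. Again $g$ is constant.
- If it does and $\ell_j$ has color $\psi$, then $1\{g=c\}$ is a function of $1\{s_j=c\}$, for each $c$.

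In the last case, if $g$ takes a value $c$ at a point other than $c$, it takes that value at both points other than $c$. Its value at $c$ must then also be $c$, since any other value would be repeated at one of those two points. Thus, on the line, **$g$ is either constant or equal to $s_j$**.

**Step 2: Small sets of sites have little influence.** Let $\mathcal Z(\xi)$ be a set of main sites of expected size $o(m)$, and fix $\delta>0$. We claim that typically no $j\in\mathcal Z$ has ${\rm Inf}_j(g_i)\ge\delta$.

Fix $\beta$, and consider accurate sites $i$ with $\beta_i\le\beta$. The map $g\mapsto\partial_sf_\ell(\cdot,g)$ is injective, again by independence of the logarithms. So ${\rm Inf}_j(g_i)\ge\delta$ implies $\|\partial_i\partial_jf_i\|^2\ge c\delta$, for a constant $c>0$.

By (1) and (12), the part of $f_i$ of degree above $r$ has squared norm at most $C((\beta+1)/r+\epsilon_i)$. For a large fixed $r$, (13) then gives $\|(\partial_i\partial_jF)^{\le r}\|^2\ge c\delta/4$. On the other hand,

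$$\sum_{i\ne j}\|(\partial_i\partial_jF)^{\le r}\|^2\le r\|\partial_jF\|^2\le2r(\kappa^2+\epsilon_j).$$

The sum of the right side over $j\in\mathcal Z$ has expectation $o(m)$. So only $o(m)$ of the sites considered are influenced by $\mathcal Z$, in expectation. Since $\Pr\{\beta_i>\beta\}\le C/\beta$ and $\beta$ is arbitrary, the claim follows.

**Step 3: Each entry is a constant or a selector.** Fix $\beta$ and a small $\eta>0$. Let $i$ be accurate with $\beta_i\le\beta$. Let $g$ be an entry of $g_i$ that differs from every constant with probability more than $\eta$.

Apply Fact 2 and (12) to the indicator of the most likely value of $g$. This gives a site $j$ with ${\rm Inf}_j(g)\ge\delta_1$, where $\delta_1>0$ is fixed. Let $\mathsf p(s)$ indicate that $g$ is not constant on the $j$-line through $s$. Then $\mathbf E\mathsf p\ge\delta_1$, and ${\rm NS}_t(\mathsf p)\le6\,{\rm NS}_t(g)$ for $t\le\frac12$.

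Suppose that $\mathbf E\mathsf p\le1-\eta$. Fact 2 then gives $j'\ne j$ with ${\rm Inf}_{j'}(\mathsf p)\ge\delta_2$, for a fixed $\delta_2>0$. It follows that ${\rm Inf}_{j'}(g)\ge\delta_2/3$.

By Step 2, we may assume that $j$ and $j'$ are accurate. By Step 1, in all but an $o(1)$ fraction of the $(j,j')$-planes, $g$ is constant or the identity on each of the six lines.

In such a plane, $\mathsf p$ is constant. Otherwise, $g=s_j$ on some line $s_{j'}=y$, while $g\equiv c$ on a parallel line. For both values $x\ne c$, the $j'$-line $s_j=x$ would be nonconstant, and hence the identity. This forces $x=y$ for two different values of $x$, which is impossible.

We have contradicted ${\rm Inf}_{j'}(\mathsf p)\ge\delta_2$. Hence $\mathbf E\mathsf p>1-\eta$. By Step 1, $g=s_j$ with probability at least $1-\eta-o(1)$.

Letting $\eta\to0$ and $\beta\to\infty$ slowly, we conclude that sites are typically *regular*. This means that $i$ is accurate and that, with probability $1-o(1)$, $g_i$ equals a function $\hat g_i$ whose entries are constants or selectors $s_j$. In the latter case we call $j$ a *partner* of $i$.

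Call a regular site *good* if all its partners are regular. By Step 2, sites are typically good.

**Step 4: The complex.** For regular $i,j$, replace $g_i,g_j$ in (14) by $\hat g_i,\hat g_j$. The identity then involves at most $2d+2$ selectors and fails with probability $o(1)$. Hence it holds everywhere.

Let $i$ have color $\phi$, and suppose $\hat g_{i,\psi}=s_j$ with $j$ regular. By Step 1, $j$ has color $\psi$. For $a=(\psi,\phi,0)$, the left side of (14) is nonzero. So $\hat g_{j,\phi}$ depends on $s_i$, and therefore equals $s_i$. Partnership between regular sites is thus symmetric and respects colors.

Suppose also that $\hat g_{i,\psi'}=s_{j'}$, with $j'$ regular and $\{\psi,\psi'\}\in\mathcal F_{\ell_i}$. For $a=\{\phi,\psi,\psi'\}$, the left side of (14) is

$$\big(1\{s_i=0\}-\tfrac13\big)\big(1\{s_j=0\}-\tfrac13\big)\,1\{s_{j'}=0\}.$$

Hence $a\in J_{\ell_j}$, and $1\{\hat g_{j,\phi}=\hat g_{j,\psi'}=0\}$ depends on $s_{j'}$. This gives $\hat g_{j,\psi'}=s_{j'}$. The same holds with $j$ and $j'$ exchanged.

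Color all $m$ sites by their tiles, join regular partners, and distinguish the triangles just found. This is a complex of maximum degree at most $d$. A good site with no constant entry fits its tile.

For a good site, the partners are distinct, and the constant entries of $\hat g_i$ define a restriction $\pi_i$. By Lemma 1, a fraction at least $\epsilon_0-o(1)$ of the sites are, in expectation, good and have a constant entry. Using (3) and (11), we obtain

$$\bar\sigma:=\mathbb E\Big[1\{i\text{ good}\}\big(\mathbf E_s\nu(\hat g_i)-\Gamma_{\ell_i}(\pi_i)\big)\Big]\ge\mathbb E\,\nu(p_i)-\mathbb E\Gamma_{\ell_i}+\epsilon_0-o(1). \tag{15}$$

### 6.3 The Tilted Channel

Order the sites uniformly at random. For good $i$, let $h_i=\partial_if_{\ell_i}(s_i,\hat g_i)$. Let $G_i$ be the conditional expectation of $h_i$ given $s_i$ and the earlier selectors. At other sites put $h_i=G_i=0$.

Then $|G_i|\le\kappa$, and $G_i$ has mean zero in $s_i$. A set $\sigma\ni i$ has $i$ as its last element with probability $1/|\sigma|$. So (2) gives

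$$\mathbb EG_i^2=\mathbb E[G_ih_i]=\bar\sigma .$$

Keep the law of $\xi$. Draw new selectors $\tilde s_i$ in order, with probabilities $\frac13(1-\rho G_i)$, where $G_i$ is evaluated at the new selectors. Averaging over the order defines a tilt of $V_0$. Each $G_i$ involves at most $d+1$ selectors, so convexity of the divergence gives

$$\tilde D\le\frac{\rho^2}2m\,(\bar\sigma+o(1)). \tag{16}$$

To bound $\tilde I$, we realize this tilt in a second way. Put $\lambda=16\kappa^2/\epsilon_0$. Include each main site in a set $\mathcal B$ independently with probability $\lambda\rho$. Since $\lambda\rho\le t_0$ eventually, we may take $\mathcal B$ inside the marked set. Outside $\mathcal B$, keep $\tilde s_i=s_i$. Inside $\mathcal B$, redraw the selector with probabilities $\frac13(1-G_i/\lambda)$. This gives the same kernel.

Let $\Sigma$ consist of $T$, $\mathcal B$ and the outputs outside $\mathcal B$. Revealing $\mathcal B$ does not change the untilted information and can only increase the tilted one. Hence

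$$\tilde I-mI(3,1)\le I(X;\tilde O_{\mathcal B}|\Sigma)-I(X;O_{\mathcal B}|\Sigma). \tag{17}$$

The last term is the conditional entropy of the values revealed in $\mathcal B$. Conditioning each value on all other outputs gives

$$I(X;O_{\mathcal B}|\Sigma)\ge m\lambda\rho\,\mathbb E\varphi_i=m\lambda\rho\,(\mathbb Ef_i-o(1)). \tag{18}$$

For the first term, consider the selectors and the values separately. The information in $\tilde s_{\mathcal B}$ is at most the expected conditional divergence of its law from the uniform law. This is at most $m\lambda\rho\,(\kappa/\lambda)^2$.

For $i\in\mathcal B$, the posterior of $X_i$ given $\Sigma$ is close to $p_i$, by (10). Let $g_i'$ be the pattern of the allowed law nearest to this posterior. With probability $1-o(1)$, $X_i$ is in the support of that law, $i$ is good, and $g_i'=\hat g_i(s)$. On that support, the revealed coordinates take at most $\exp f(\tilde s_i,g_i')$ values. By Fano's inequality, their entropy given $\Sigma$ and $\tilde s_i$ is at most $\mathbf Ef(\tilde s_i,g_i')+o(1)$.

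With probability $1-o(1)$, no partner of $i$ is in $\mathcal B$. Therefore the average of $f(\tilde s_i,g_i')$ over $i\in\mathcal B$ is

$$\mathbb Ef_i-\mathbb E[G_ih_i]/\lambda+o(1).$$

Combining this with (17) and (18), we get

$$\tilde I/m\le I(3,1)-\rho\big(\bar\sigma-\kappa^2/\lambda-o(1)\big). \tag{19}$$

Finally, (8), (11), (15), (16) and (19) give

$$\frac1m\Big(\tilde I+\frac{\tilde D}\rho\Big)-I(3,0)-\mathbb E\Delta_{\ell_i,0}\le\rho\Big(\frac1L-\frac{\epsilon_0}2+\frac{\kappa^2}\lambda+o(1)\Big)\le-\rho\Big(\frac{3\epsilon_0}8-o(1)\Big).$$

Since $I_W=mI(3,0)$, inequality (7) eventually holds. This contradiction proves Proposition 2.

### 6.4 The Two Decoders

Constants $C$ again depend only on $d$ and $\kappa$. Fix a large $L$, then $k\ge k_0$, and then admissible $b$ and tests. We show that, for all large $N$,

$$E_{\rm L}\le E':=E_0-\mu N\zeta\rho/4. \tag{20}$$

In this subsection, $O(n)$ denotes terms bounded by $n$ times a constant that does not depend on $N$.

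Suppose that, along a subsequence, some list codes have exponent strictly above $E'$. Consider an auxiliary channel, possibly depending on the messages, whose likelihood ratio to the true channel is at most $e^{nE'}$. The error probability also vanishes under this channel, so Fano's inequality for lists applies to it.

Let $m=nN$, and let $X$ be the sites of the transmitted codeword. Let $T$ consist of $\Omega_{yz}$, the sequence of tiles and the sequence $U^n$. Put

$$G=\mathbf E\sum_i\chi_{\ell_i}-I_W\in[0,\kappa m].$$

**The weak decoder.** Use state $*$ and no corruption throughout. Erase $u$ on a uniformly random set of

$$n_z=\big\lfloor n(E'-\log8)/\log(1/\delta_u)\big\rfloor$$

letters. The likelihood ratio is at most $8^n\delta_u^{-n_z}\le e^{nE'}$, and $n_z/n\le\gamma^2$.

By the chain rule, the unerased symbols $u$ have entropy at least $(1-n_z/n)H(U^n|\Omega_{yz})$, given $\Omega_{yz}$ and the erased set. The tiles carry $O(n)$ nats. The further information about $\Omega_{yz}$ in the site outputs $O$ is at most

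$$I(\Omega_{yz},U^n;O\,|\,\text{tiles})=I(X;O\,|\,\text{tiles})-I_W\le G .$$

Fano's inequality therefore gives

$$nR_{yz}\le(n-n_z)\log|\mathcal U|-(1-n_z/n)H(U^n|\Omega_{yz})+G+O(n).$$

Now $(n-n_z)\log|\mathcal U|=nR_{yz}+\zeta\rho m/4+O(n)$. Hence

$$H(U^n|\Omega_{yz})\le G+\zeta\rho m/4+C\gamma^2m+O(n). \tag{21}$$

**The strong decoder.** Take $\theta$ and $\tilde V$ from Proposition 2. Use state $\theta$ and no corruption throughout, and draw the site outputs from $\tilde V$. Let $\Lambda=\log(\tilde V/V_\theta^m)$ be the realized log-likelihood ratio. Erase $w$ in the first

$$n_y=\Big\lfloor\frac{nE'-n\log(4/\delta_s)-\Lambda}{\log(1/\delta_w)}\Big\rfloor$$

letters and in no others. Since $|\Lambda|\le2\rho\kappa m$ and $b\ge b_0$, we have $0\le n_y\le n$ for large $N$. The likelihood ratio is at most $(4/\delta_s)^ne^\Lambda\delta_w^{-n_y}\le e^{nE'}$. Moreover,

$$(n-\mathbf En_y)\log|\mathcal W|\le mb/2+\tilde D/\rho+\gamma^2m+O(n).$$

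Apply Fano's inequality to $\Omega_y$ given $\Omega_{yz}$. The tiles and $n_y$ carry $O(n)$ nats. Bounding the information in $u$, the sites, $v_\theta$ and $w$ in turn, we get

$$\frac{3mb}2\le H(U^n|\Omega_{yz})+\tilde I+\mathbf E\sum_i(b-\chi_{\ell_i}-\Delta_{\ell_i,\theta})+\frac{mb}2+\frac{\tilde D}\rho+\gamma^2m+O(n).$$

Substituting (21) and (7) yields

$$0\le\big(C\gamma^2-\tfrac34\zeta\rho\big)m+O(n).$$

Recall that $\rho=L\gamma^2$ and $m=nN$. If $L\ge4C/\zeta$, this inequality is false for large $N$. This proves (20).

### 6.5 Wrapping Up

Enumerate all admissible instances, each with the threshold of Proposition 1. If $\mathfrak M$ halts, that proposition gives the first part of Theorem 2.

If $\mathfrak M$ does not halt, choose $L$ large enough for (20), with $\zeta L/4>C_1$. Choose $k\ge\max\{k_0,L\}$, and then $b$ and the tests by Lemma 2. For all large even $N$,

$$E_{\rm th}-E_{\rm L}\ge\mu N\gamma^2\Big(\frac{\zeta L}4-C_1\Big)-C_1 .$$

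The right side tends to infinity with $N$. This proves the second part of Theorem 2. The numbers $\epsilon_0$ and $k_0$ need not be computable, because the enumeration includes every admissible choice. ∎

## Appendix

### A.1 Proof of Lemma 1

Take $r$ and $\mathcal D$ from Fact 1. Below, $s$ ranges over the generators and their inverses.

A *color* is a map $\phi:B_r\to\{1,\ldots,|B_{2r}|\}$ with $\{w:\phi(w)=\phi(1)\}\in\mathcal D$. Call $\phi(1)$ its *mark*. Let $\mathcal T$ consist of all tiles $(\phi,\mathcal N,\mathcal F)$ that satisfy the following conditions.

1. The set $\mathcal N$ consists of one color $\phi_c$ of mark $c$ for each $c\in\phi(B_r)\setminus\{\phi(1)\}$. We also write $\phi_{\phi(1)}=\phi$.
2. If $w,sw\in B_r$, $c=\phi(w)$ and $c'=\phi(sw)$, then $\phi_c(s)=c'$.
3. If, in addition, $\phi(1),c,c'$ are distinct, then $\{\phi_c,\phi_{c'}\}\in\mathcal F$.

Suppose a finite action has all its points accepted. Mark the points greedily, so that distinct points within distance $2r$ have different marks. Give $v$ the color that maps $w$ to the mark of $wv$. Join distinct points within distance $r$, and distinguish all triangles. Then every vertex fits a tile.

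Conversely, take a complex of maximum degree at most $d$. For a vertex $v$ of color $\phi_v$ that fits a tile, let $v[c]$ be the unique vertex of mark $c$ among $v$ and its neighbors. Define $\sigma_s(v)=v[\phi_v(s)]$. Call $v$ *interior* if it and its neighbors fit tiles. For interior $v$ and $w,sw\in B_r$,

$$\sigma_s\big(v[\phi_v(w)]\big)=v[\phi_v(sw)]. \tag{22}$$

Indeed, the two bracketed vertices are equal or adjacent by condition 3, and condition 2 gives the required mark.

In particular, $\sigma_{s^{-1}}\sigma_s(v)=v$ for interior $v$. So each $\sigma_s$ is injective on the interior vertices. For each generator, extend this injection to a permutation of all vertices. This defines an action, in which $s^{-1}v=\sigma_{s^{-1}}(v)$ whenever both $v$ and $\sigma_{s^{-1}}(v)$ are interior.

Suppose all vertices within distance two of $v$ fit tiles. Then (22) and induction on word length give $wv=v[\phi_v(w)]$ for all $w\in B_r$. So $v$ is accepted. The number of vertices that are not accepted is therefore at most $1+d+d^2$ times the number that fit no tile. We may take $\epsilon_0=\epsilon_1/(1+d+d^2)$. ∎

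### A.2 Proof of Lemma 2

Let $h_2$ be the binary entropy function. Consider the closed linear span of the functions $p\mapsto h_2(\sum_xp(x)\alpha(x))$, with $\alpha:\mathcal A_\ell\to(0,1)$.

Take $\alpha=a+t\beta$ and differentiate $r$ times at $t=0$. The span contains $h_2^{(r)}(a)(\sum_xp(x)\beta(x))^r$, and $a$ can be chosen so that $h_2^{(r)}(a)\ne0$. Hence the span contains all polynomials, and so all continuous functions on the simplex.

The function $\Psi=\frac L2\nu_\ell-k\,{\rm dist}_\ell$ is continuous and invariant under translations. Approximate it within $\frac12$ by a finite combination of the above functions, with rational data. Then average the approximation over translations. Each averaged term is, up to a constant, the mutual information of one of the basic channels $A_j$ of Section 4.3. Thus $\Psi$ is within $\frac12$ of $\sum_j\lambda_jI(p,A_j)$ plus a constant.

If $\gamma\sum_j|\lambda_j|\le1$, let $A_\ell$ use $A_j$ with probability $\gamma\lambda_j$ for each positive $\lambda_j$. Let $B_\ell$ use $A_j$ with probability $\gamma|\lambda_j|$ for each negative $\lambda_j$. Both erase otherwise. Then (4) holds for a suitable rational $c_\ell$. ∎

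### A.3 Proof of Lemma 3

By scaling, assume $a=1$. Let $Z_j$ be the martingale differences of $\Lambda$ as $\omega_1,\ldots,\omega_m$ are revealed. Then $|Z_j|\le2(d+1)$, and $Z_j$ depends only on variables within distance two of $j$.

Put $t=\rho/(1-\rho)\le1$ and $\psi_j=\log\mathbf E[e^{-tZ_j}|\omega_1,\ldots,\omega_{j-1}]$. Then

$$0\le\psi_j\le Ct^2,\qquad\sum_j\mathbf E\psi_j\le\frac{t^2}2{\rm Var}\,\Lambda+Ct^3m .$$

The variable $\exp\{-\sum_j(tZ_j+\psi_j)\}$ has mean one. Hölder's inequality therefore gives

$$\log\mathbf Ee^{-\rho\sum_jZ_j}\le\rho\log\mathbf Ee^{\sum_j\psi_j/t}.$$

The $\psi_j$ can be divided into $C$ classes of independent variables. Apply Hölder's inequality across the classes and Hoeffding's lemma within each class. The right side is then at most

$$(1-\rho)\sum_j\mathbf E\psi_j+C\rho t^2m .$$

Since ${\rm Var}\,\Lambda\le Cm$, this is at most $\frac{\rho^2}2{\rm Var}\,\Lambda+C\rho^3m$. ∎
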